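\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{setspace}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bfone}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Strategy-proof rental harmony]{Strategy-proof rental harmony for all but a few roommates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\singlespacing
\begin{abstract}
A fixed rent is divided among $n$ agents who share $k$ rooms of given capacities. Suppose that each agent cares only about her room and her payment, and has continuous, monotone preferences under which money can compensate for any room. We construct a deterministic strategy-proof mechanism that fills every room exactly, collects exactly the rent, and gives all but $k^2-2$ agents a favorite room at common prices that add up to the rent, however large $n$ is. The bound is optimal for two rooms, and any such bound is at least of order $\sqrt k$. If preferences may depend even slightly on the price of the other room, every deterministic strategy-proof mechanism for two equal rooms fails $n/4$ agents at some profile. In Gale's exchange economy the bound $k^2-2$ holds for quasi-linear preferences, while with income effects there are arbitrarily large three-good economies in which $n/9$ failures cannot be avoided.
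\end{abstract}

\onehalfspacing
\section{Introduction}

A mechanism is \emph{strategy-proof} if no agent can ever gain by misreporting her preferences. When indivisible goods are allocated together with money, this requirement is in conflict with fairness. Envy-free allocations exist under weak assumptions \cite{adg,su,sve}, but no strategy-proof mechanism always selects one and balances the budget \cite{gl,tt}. This impossibility says that someone has to be treated unfairly. In this paper we ask how many agents have to be.

We use the model of Azrieli and Shmaya \cite{as}. A house has $k$ rooms, each with a capacity, and $n$ agents must be placed in them and must pay a given total rent. A room stands for any good of which several identical units are supplied, such as a type of apartment, a dormitory or a shift, so $n$ may be far larger than $k$. Fix prices that add up to the rent. We say that an agent is \emph{in harmony} if she faces these prices and gets a room that she likes best at them. Azrieli and Shmaya prove that all agents can be in harmony at once, even if their preferences over rooms depend on the whole price vector. They leave open what can be done when preferences are private information \cite[Section 4.3]{as}.

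The literature has responded to the impossibility in three ways. One is to give up the budget. Rules that charge the lowest envy-free prices above given reserve prices are strategy-proof \cite{ans,dg,sy}, but the sum they collect varies with the reports and may be far from the rent. Another is to keep fairness and the budget, and to study the manipulation that results \cite{aes,tt,vel}. The third is to appeal to the size of the market. Under suitable conditions competitive mechanisms are approximately incentive compatible in large markets \cite{ab,ngu,rp}, and there are exactly strategy-proof mechanisms that are approximately competitive \cite{ch,kov}. Mechanisms that compute the prices for one part of the market from the reports of another part \cite{mida,muda} are also exactly strategy-proof, but they incur a sampling error, which affects more agents as the market grows.

The work closest to ours is McAfee's double auction \cite{mca}, together with its exactly budget-balanced variant by Segal-Halevi, Hassidim and Aumann \cite{sbba}. These mechanisms let a marginal trader set the price and exclude her from trade, so that at most one trade is lost in a market of any size. They concern a single good and quasi-linear utilities, and they rely on ranking the agents by a single number. In our problem types are multi-dimensional and income effects are arbitrary. There is also no outside option to which a marginal agent could be sent: she has to live in some room, and through the rent constraint her report affects the price of every room.

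We make three contributions. First, for \emph{classical} preferences, under which an agent cares only about her room and her payment, the conflict can be confined to a number of agents that does not depend on $n$. Theorem~\ref{thm-positive} gives a deterministic strategy-proof mechanism that respects the capacities and the budget exactly and, at every profile, keeps all but $k^2-2$ agents in harmony. With three kinds of rooms at most seven agents are out of harmony, whether there are a hundred agents or a million. No prior, replication or regularity assumption is used. The idea is to make the supply of every proper set of rooms fractional. Clearing prices are then unique, at most $k-1$ agents need to be split between rooms, and an agent who insists on a room can only raise its price.

Second, nothing of this kind holds for the preferences allowed in \cite{as}. Theorem~\ref{thm-negative} considers two rooms of equal capacity and quasi-linear preferences to which an arbitrarily small function of the other room's price is added. Every strategy-proof mechanism then leaves a quarter of the agents out of harmony at some profile. Thus dependence on the whole price vector, which is harmless for existence, changes the cost of incentives from two agents to a fixed fraction of the market.

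Third, we study the exchange economy of Gale \cite{gal}, whose existence problem is shown in \cite{as} to be equivalent to rent division. The incentive problems turn out to differ. The bound $k^2-2$ carries over for quasi-linear preferences. With income effects, however, Theorem~\ref{thm-exchange} exhibits arbitrarily large economies, with three goods and no externalities, in which every strategy-proof mechanism denies a ninth of the agents their competitive trades at some profile.

All mechanisms in this paper are deterministic, and both impossibility theorems concern exact harmony. Section~\ref{sec-main} contains the model and the two main theorems, and Section~\ref{sec-variations} treats the related problems. Section~\ref{sec-comments} discusses how sharp the bound $k^2-2$ is, and what our results leave open.

\section{Theorems and proofs}\label{sec-main}

Let $N=\{1,\ldots,n\}$ be the set of agents and $R$ a set of $k\ge2$ rooms. Room $r$ has a positive integer capacity $c[r]$, and $\sum_r c[r]=n$. Denote by $F$ the set of assignments $f:N\to R$ that put exactly $c[r]$ agents in each room $r$. We quote prices per agent and normalize the rent to $1$, so the price vectors that add up to the rent form the set
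\[
P=\Big\{p\in\RR^R ~:~ \sum_{r\in R}c[r]\,p[r]=1\Big\}.
\]
We write $\Delta(R)$ for the set of probability vectors on $R$, $\bfone_r$ for the unit vector of room $r$, and $a(T)=\sum_{r\in T}a[r]$.

Agent $i$ has a continuous utility $u_i(r,p)$ for living in room $r$ when she faces the price list $p\in\RR^R$. She \emph{likes} the rooms in $L_i(p)=\arg\max_r u_i(r,p)$. Her preferences are \emph{classical} if the following conditions hold.

\medskip
\noindent (C1) $u_i(r,p)=v_i(r,p[r])$ for some function $v_i$.\\
(C2) For every room $r$, $v_i(r,\cdot)$ is continuous and strictly decreasing.\\
(C3) For all rooms $r,s$ and every payment $y$ there is a payment $y'$ with $v_i(r,y')>v_i(s,y)$.
\medskip

\noindent They are \emph{quasi-linear} if $v_i(r,y)=w_i[r]-y$ for some vector of values $w_i$.

A \emph{mechanism} associates with every profile of preferences in its domain an assignment $f\in F$, a \emph{posted} price vector $p\in P$, and a price list $p_i\in\RR^R$ for each agent. Agent $i$ pays $p_i[f(i)]$ and her utility is $u_i(f(i),p_i)$. The mechanism is \emph{strategy-proof} if no agent can increase her utility by changing her report, whatever the others report. It is \emph{budget-balanced} if the payments always sum to $1$. Agent $i$ is \emph{in harmony} if
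\[
p_i=p \quad\text{and}\quad f(i)\in L_i(p).
\]
Agents in harmony do not envy one another. Note that the posted prices themselves must add up to the rent. A mechanism therefore cannot achieve harmony by posting low prices and charging the shortfall to one agent.

\begin{theorem}\label{thm-positive}
For all capacities there is a strategy-proof and budget-balanced mechanism on the domain of classical preferences under which, at every profile, at most $k^2-2$ agents are out of harmony. Moreover, no agent other than agent $n$ ever pays less than the posted price of her room.
\end{theorem}

By the last statement, an agent in harmony envies nobody except possibly agent $n$.

\begin{proof}
If $n\le k^2-2$, use a fixed assignment and charge everyone $1/n$. From now on assume that $n\geq k^2-1$, so that some room has capacity at least $k$.

A \emph{market} is a pair $(M,a)$, where $M\subseteq N$ and $a\in\RR^R$ is a supply vector such that $a(R)=|M|$ and each $a[r]-1/k$ is a non-negative integer. In every market,
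\begin{equation}\label{eq-fraction}
a(T)\text{ is not an integer whenever }\emptyset\ne T\subsetneq R.
\end{equation}
A vector $p\in\RR^R$ \emph{clears} the market if there is a \emph{fractional assignment} $x=(x_i)_{i\in M}$ with $x_i\in\Delta(R)$, $\supp(x_i)\subseteq L_i(p)$ and $\sum_{i\in M}x_i=a$. Agent $i$ is \emph{split} if $|\supp(x_i)|\ge2$.

\begin{claim}\label{claim-exists}
Every market is cleared by some $p\in P$, with a fractional assignment in which at most $k-1$ agents are split.
\end{claim}
\begin{proof}
By (C2) and (C3) there is $B>0$ such that $v_i(r,-B)>v_i(s,0)$ for all $i\in M$ and $r,s\in R$. The map
\[
p\mapsto\Big(\frac{c[r]\,(p[r]+B)}{1+nB}\Big)_{r\in R}
\]
identifies $\{p\in P: p[r]\ge -B \text{ for all } r\}$ with $\Delta(R)$. Replace each agent $i\in M$ by $k$ copies who like the rooms in $L_i(p)\cup\{r:p[r]=-B\}$, and give room $r$ the positive integer capacity $k\,a[r]$. The theorem of Azrieli and Shmaya (Theorem~\ref{thm-as} in Appendix~\ref{app-as}) gives a price vector $p$ and an assignment of the copies to rooms they like that fills every room.

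Since $p\in P$, some room $s$ has $p[s]>0$. If some price were equal to $-B$, then no copy would like $s$. Hence all prices exceed $-B$, and every copy of $i$ is assigned a room in $L_i(p)$. Letting $x_i[r]$ be the fraction of the copies of $i$ in room $r$ shows that $p$ clears the market.

Among the fractional assignments that clear the market at $p$, choose one with the fewest positive entries. Join $i$ to $r$ when $x_i[r]>0$. The resulting bipartite graph has no cycle, since otherwise we could alternately increase and decrease the entries along the cycle until one of them vanishes. It therefore has at most $|M|+k-1$ edges. Every agent has at least one edge, so at most $k-1$ agents have two or more.
\end{proof}

The next claim compares clearing prices. Counting the agents who demand the rooms that became cheaper is a familiar step from Demange and Gale \cite{dg}. Here it is combined with \eqref{eq-fraction}.

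\begin{claim}\label{claim-compare}
Let $p$ clear the market $(M,a)$ and let $r\in R$. Let $q$ clear a market $(M',a')$ that is equal either to $(M,a)$ or to $(M\setminus\{i\},a-\bfone_r)$ for some $i\in M$. If $q[r]<p[r]$, then $q[s]<p[s]$ for every $s\in R$.
\end{claim}
\begin{proof}
Let $T=\{s:q[s]<p[s]\}$, so that $r\in T$, and let
\[
J=\{j\in M' ~:~ L_j(p)\cap T\neq\emptyset\}.
\]
If $j\in J$, $s\in L_j(p)\cap T$ and $s'\notin T$, then
\[
v_j(s,q[s])>v_j(s,p[s])\ge v_j(s',p[s'])\ge v_j(s',q[s']).
\]
Thus $L_j(q)\subseteq T$ for every $j\in J$. Since $q$ clears $(M',a')$, it follows that $|J|\le a'(T)$.

Since $p$ clears $(M,a)$, at least $a(T)$ agents of $M$ like a room in $T$ at $p$. Hence $|J|\ge a(T)=a'(T)$ in the first case, and $|J|\ge a(T)-1=a'(T)$ in the second. In both cases $a'(T)=|J|$ is an integer, and \eqref{eq-fraction} gives $T=R$.
\end{proof}

A vector in $P$ cannot be smaller than another vector in $P$ in every coordinate. Claims~\ref{claim-exists} and~\ref{claim-compare} therefore show that every market has exactly one clearing vector in $P$. We call it the \emph{price} of the market.

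We now choose the market that the mechanism uses. Let
\[
b[r]=\max\{c[r]-k+1,\,0\},\qquad a[r]=b[r]+\frac1k,\qquad M=\{1,\ldots,b(R)+1\},
\]
and let $R^+=\{r:b[r]\ge1\}$, which is not empty. The agents in $M$ are \emph{active}, and the others are \emph{standby} agents. The number of standby agents is
\[
n-b(R)-1=\sum_{r\in R}\min\{c[r],k-1\}-1,
\]
which lies between $1$ and $k(k-1)-1$. In particular, agent $n$ is a standby agent.

Let $p^*$ be the price of $(M,a)$. Fix a fractional assignment $x$ as in Claim~\ref{claim-exists}, chosen as a function of the reports of the active agents only. For $i\in M$ and $r\in R^+$, let $q^{i,r}$ be the price of $(M\setminus\{i\},a-\bfone_r)$. This is the market that remains if $i$ insists on room $r$. The \emph{menu} of agent $i$ offers each room $r\in R^+$ for the payment
\[
\pi_i[r]=q^{i,r}[r].
\]
Her menu does not depend on her own report.

\begin{claim}\label{claim-menu}
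For all $i\in M$ and $r\in R^+$ we have $\pi_i[r]\ge p^*[r]$. If $x_i=\bfone_r$ for some $r\in R$, then $r\in R^+$, $q^{i,r}=p^*$, and room $r$ is an optimal choice for $i$ from her menu.
\end{claim}
\begin{proof}
The inequality follows from Claim~\ref{claim-compare}, because $p^*$ and $q^{i,r}$ are both in $P$. Suppose that $x_i=\bfone_r$. Then $a[r]\ge1$, so $r\in R^+$. The fractional assignment $(x_j)_{j\in M\setminus\{i\}}$ shows that $p^*$ clears $(M\setminus\{i\},a-\bfone_r)$, so $q^{i,r}=p^*$ by uniqueness. Finally, since $r\in L_i(p^*)$, for every $s\in R^+$ we have
\[
v_i(r,\pi_i[r])=v_i(r,p^*[r])\ge v_i(s,p^*[s])\ge v_i(s,\pi_i[s]). \qedhere
\]
\end{proof}

The mechanism posts $p^*$ and proceeds as follows.
\begin{enumerate}
\item An active agent with $x_i=\bfone_r$ gets room $r$ and pays $p^*[r]$.
\item A split agent gets an optimal choice $r$ from her menu and pays $\pi_i[r]$. We call $\pi_i[r]-p^*[r]$ her \emph{surcharge}.
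\item The standby agents fill the remaining places in a fixed order and pay the posted prices. The sum of the surcharges is deducted from the payment of agent $n$.
\end{enumerate}
The price list of each agent is $p^*$, with the entry of her own room replaced by her payment.

Step (1) puts at most $\lfloor a[r]\rfloor=b[r]$ agents in room $r$. Step (2) adds at most $k-1$ agents to a room in $R^+$, and none to any other room. So no capacity is exceeded, and step (3) completes an assignment in $F$. The posted prices of all the places sum to $1$ and the surcharges go to agent $n$, so the budget is balanced. The surcharges are non-negative by Claim~\ref{claim-menu}.

The report of a standby agent has no effect on the outcome. By Claim~\ref{claim-menu} and step (2), every active agent always gets a choice that is optimal for her reported preferences from a menu that she cannot influence. Hence the mechanism is strategy-proof.

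Every agent treated in step (1) is in harmony. The number of other agents is at most $(k-1)+(k(k-1)-1)=k^2-2$.
\end{proof}

Two devices in this proof have precedents. Giving the surplus to an agent whose report is ignored is standard \cite{fal,gl}. Computing prices for a slightly altered market is the idea of the padding method for double auctions \cite{chu}, and it is also related to rent division with a secretive roommate \cite{fhm}.

With two rooms, each of capacity at least $2$, the mechanism is easy to describe. Rank the agents $1,\ldots,n-1$, from high to low, by the price of room $1$ at which they are indifferent between the rooms. The posted prices make the agent in position $c[1]$ indifferent. Those above her get room $1$ and those below her get room $2$. She herself chooses between room $1$ at the indifference prices of the agent just above her and room $2$ at the indifference prices of the agent just below her. Agent $n$ takes the last place and pays the rest of the rent.

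We now drop (C1) and let the appeal of a room depend on the price of the other room.

\begin{theorem}\label{thm-negative}
Let $n$ be even, $R=\{1,2\}$, $c[1]=c[2]=n/2$ and $\epsilon>0$. Consider the domain of preferences of the form
\[
u(1,p)=-p[1]+h(p[2]),\qquad u(2,p)=-p[2],
\]
where $h:\RR\to[-\epsilon,\epsilon]$ is continuous. Every strategy-proof mechanism on this domain, budget-balanced or not, leaves at least $n/4$ agents out of harmony at some profile.
\end{theorem}

For $\epsilon<2/n$ these preferences satisfy all the assumptions of \cite{as} on the non-negative prices in $P$, so at every profile there is an outcome in which everyone is in harmony. Note also that the mechanism may show each agent a private price list, so it is not forced to treat prices as a public good.

\begin{proof}
Take the integer $K$ and the finite set of functions $G$ given by Lemma~\ref{lem-unstable} in Appendix~\ref{app-lemma} for $n$ agents. Let $\sigma=\epsilon/(2K+1)$. For a price list $p$ put $z=(1/n-p[2])/\sigma$, and let $\bar z$ be the point of $[-1,K]$ nearest to $z$. With $g\in G$ associate the preferences given by
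\[
h(p[2])=\sigma\big(2\bar z+g(\bar z)/2\big).
\]
They belong to the domain. For $p\in P$ we have $p[1]=1/n+\sigma z$, so that
\begin{equation}\label{eq-utilities}
u(1,p)=-\frac1n+\sigma\Big(2\bar z-z+\frac{g(\bar z)}2\Big),\qquad u(2,p)=-\frac1n+\sigma z .
\end{equation}

Fix a strategy-proof mechanism. At each profile in $G^n$, let $Z$ be the value of $z$ at the posted prices and let $H$ be the set of agents in harmony. Let $E$ be the maximum of $n-|H|$ over these profiles, and suppose that $E<n/4$.

If $Z>K$ then nobody likes room $1$, and if $Z<-1$ then nobody likes room $2$. Either case puts $n/2$ agents out of harmony, so $Z\in[-1,K]$ at every profile. By \eqref{eq-utilities}, an agent of type $g$ then likes room $1$ if and only if $g(Z)\ge0$, and likes room $2$ if and only if $g(Z)\le0$. Each room contains at least $n/2-E$ agents in harmony. Conditions (a) and (b) of the lemma therefore hold with $A=n/2-E$.

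Next consider two profiles that differ only in the type of agent $i$, with values $Z$ and $Z'$, and suppose that $i$ is in harmony at both. By \eqref{eq-utilities}, her utility at the first profile is at most $-1/n+\sigma(Z+1/2)$. By reporting her other type she would get at least $-1/n+\sigma(Z'-1/2)$. Strategy-proofness gives $Z'\le Z+1$, and by symmetry $|Z-Z'|\le1$. This is condition (c).

The lemma gives $n/2-E\le E$, a contradiction.
\end{proof}

\section{Variations of the problem}\label{sec-variations}

\subsection{Chores and soft capacities}
In the division of chores, $c[r]$ agents are needed for chore $r$ and a fixed sum is paid out as compensation. Adding a constant to all payments preserves the classical domain and turns any given total into a rent of $1$. Theorem~\ref{thm-positive} therefore applies to this problem as well.

The standby agents serve only to make the capacities and the budget exact. If small deviations are acceptable, all agents can be active. Fix a room $r_0$, take $b=c-\bfone_{r_0}$ and $M=N$, and carry out steps (1) and (2) only. The same proof shows that this mechanism is strategy-proof. At most $k-1$ agents are out of harmony, the other agents envy nobody, and the capacities are exceeded by at most $k-1$ places in total. The posted prices still lie in $P$, but the sum collected need not equal the rent.

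\subsection{Exchange of indivisible goods}
In the economy of Gale \cite{gal} and Quinzii \cite{qui} the agents own the goods. Fix an endowment $e\in F$. Agent $i$ has classical preferences $v_i(r,y)$, where $y$ is now her net payment. A mechanism selects an assignment $f\in F$, net payments $y_i$ and posted prices $p\in\RR^R$. It is budget-balanced if $\sum_i y_i=0$. Agent $i$ likes the rooms that maximize $v_i(r,p[r]-p[e(i)])$, and her trade is \emph{competitive} if she likes $f(i)$ and $y_i=p[f(i)]-p[e(i)]$.

\begin{proposition}\label{pro-exchange}
For every endowment there is a strategy-proof and budget-balanced mechanism on the quasi-linear domain under which, at every profile, the trades of all but at most $k^2-2$ agents are competitive.
\end{proposition}
\begin{proof}
If $n\le k^2-2$, let nobody trade. Otherwise use the construction in the proof of Theorem~\ref{thm-positive}. With quasi-linear preferences the rooms that an agent likes do not depend on her endowment, and they do not change when a constant is added to all prices. Let the menu of an active agent $i$ offer room $r\in R^+$ for the net payment $q^{i,r}[r]-q^{i,r}[e(i)]$. Apply Claim~\ref{claim-compare} to $p^*$ and to the translate of $q^{i,r}$ that agrees with $p^*$ at $e(i)$. This gives
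\[
q^{i,r}[r]-q^{i,r}[e(i)]\ge p^*[r]-p^*[e(i)].
\]
If $x_i=\bfone_r$ then $q^{i,r}=p^*$, so the competitive trade for room $r$ is an optimal choice from the menu. Carry out steps (1)--(3) with net payments in place of prices. Since $e,f\in F$, the net payments at the posted prices sum to zero, and the rest of the argument is unchanged.
\end{proof}

The standby agents in this mechanism may be worse off than with their endowments. The next result shows that, even if this is allowed, the proposition does not extend to income effects. The price of an agent's endowment then influences her choice between two other goods, and it can play the role of the function $h$ in Theorem~\ref{thm-negative}.

\begin{theorem}\label{thm-exchange}
Let $m\ge1$, $n=9m$, $R=\{1,2,3\}$ and $c=(2m,3m,4m)$. Under every strategy-proof mechanism for the exchange economy with classical preferences, budget-balanced or not, there is a profile at which the trades of at least $n/9$ agents are not competitive.
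\end{theorem}
\begin{proof}
Take $K$ and $G$ from Lemma~\ref{lem-unstable} for $4m$ agents, and let $D=K+1$. Let $N_r$ be the set of owners of room $r$. The agents in $N_1$ and $N_2$ have fixed preferences, and each agent in $N_3$ has a type $g\in G$:
\[
\begin{array}{c|ccc}
 & v(1,y) & v(2,y) & v(3,y)\\ \hline
N_1 & -y-D & -2y & -y\\
N_2 & -y-D & -y-D & -y\\
N_3 & -y-g(-y)/4 & -2y & -y-D
\end{array}
\]
These preferences are classical, because $g$ is bounded and $2$-Lipschitz. For posted prices $p$, write $Z=p[3]-p[1]$ and $Y=p[3]-p[2]$. The utilities from trading at these prices are
\[
\begin{array}{c|ccc}
 & \text{room }1 & \text{room }2 & \text{room }3\\ \hline
N_1 & -D & 2Y-2Z & -Z\\
N_2 & Z-Y-D & -D & -Y\\
N_3 & Z-g(Z)/4 & 2Y & -D
\end{array}
\]
In particular, if $Z<D$ then no agent in $N_1\cup N_2$ likes room $1$.

Suppose that at every such profile at most $E<m$ trades are not competitive, where $E$ is an integer. This rules out two kinds of posted prices.
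\begin{itemize}
\item[(i)] If $Z\le-1$ and $2Y\ge Z$, then nobody likes room $1$.
\item[(ii)] If $Z\ge K$ and $2Y\le Z$, then all $4m$ agents of $N_3$ like only room $1$.
\end{itemize}
In both cases at least $2m$ trades would not be competitive.

We claim that $2Y=Z$. If $2Y>Z$, no agent in $N_1$ likes room $3$. More than $3m$ agents must like this room, so some agent in $N_3$ does. Then $-D\ge2Y>Z$, and we are in case (i). If $2Y<Z$, then $Z<K$ by (ii), and so $Y<D$. All $5m$ agents of $N_1\cup N_2$ then like only room $3$, and at least $m$ of them do not get it. This proves the claim. By (i) and (ii) we also have $-1<Z<K$.

At such prices only agents of $N_3$ can like room $1$, and no agent of $N_3$ likes room $3$. Let $H$ be the set of agents in $N_3$ whose trades are competitive. At least $2m-E$ occupants of room $1$ are in $H$, and they have $g(Z)\le0$. At least $2m$ agents of $N_3$ are outside room $1$. At least $2m-E$ of them are in $H$, and these occupy room $2$ and have $g(Z)\ge0$. So conditions (a) and (b) of the lemma hold with $A=2m-E$.

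Every type in $G$ values the trade of an agent in $H$ within $1/4$ of $Z$. As in the proof of Theorem~\ref{thm-negative}, strategy-proofness then implies condition (c). The lemma gives $2m-E\le E$, a contradiction.
\end{proof}

\section{Final comments}\label{sec-comments}

\subsection{On the bound $k^2-2$}
For two rooms Theorem~\ref{thm-positive} cannot be improved.

\begin{proposition}\label{pro-two}
Let $k=2$ and $c[1],c[2]\ge2$. Every strategy-proof and budget-balanced mechanism on the quasi-linear domain leaves at least two agents out of harmony at some profile.
\end{proposition}
\begin{proof}
Suppose that at most one agent is ever out of harmony. By budget balance she too pays the posted price. Let $w_i=(t_i,0)$ with $t_i\in(0,1)$. Go through the agents one at a time, changing $t_i$ to $1$ if agent $i$ is currently in room $1$ and to $0$ otherwise. By strategy-proofness the agent whose type is changed keeps her room and her payment. With two rooms one price determines the other, so the posted prices never change. Hence $p[1]-p[2]$ takes at most $2^n$ values on $(0,1)^n$. Let all agents have the same $t_i$, different from all these values. Then they all like only one and the same room, and all the occupants of the other room are out of harmony.
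\end{proof}

In general the bound has to grow with the number of rooms. The following result is proved in Appendix~\ref{app-rooms}.

\begin{proposition}\label{pro-rooms}
Let $E\ge1$ be an integer and $k\ge1000E^2$. There are capacities for $k$ rooms such that every strategy-proof mechanism on the quasi-linear domain leaves more than $E$ agents out of harmony at some profile.
\end{proposition}

We have not been able to close the gap between the orders $\sqrt k$ and $k^2$.

\subsection{Efficiency}
Suppose that preferences are quasi-linear with values in $[0,V]$. Under the mechanism of Theorem~\ref{thm-positive} any two posted prices differ by at most $V$, since every room is liked by some agent at $p^*$. At the posted prices, an agent in harmony gains nothing by moving to another room, and any other agent gains at most $2V$. All assignments in $F$ have the same total posted price. The total value of the chosen assignment is therefore within $2V(k^2-2)$ of the maximum, for every $n$.

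\subsection{Limits of the results}
The mechanism of Theorem~\ref{thm-positive} ignores the preferences of the standby agents. They can be drawn by lot before the reports are made, which does not affect incentives. We make no claim about manipulation by coalitions.

Theorems~\ref{thm-negative} and~\ref{thm-exchange} count the agents who are out of harmony. They do not say that these agents lose much. The preferences in the proofs oscillate on a scale that becomes much finer, relative to the range of prices, as $n$ grows. The theorems thus do not conflict with limit results for a fixed set or distribution of preferences \cite{ab,ch,rp}. They show that the size of the market alone is not enough.

\subsection{Computing the outcome}
Only the menus of the split agents are needed, so the mechanism computes the prices of at most $k(k-1)+1$ markets. For quasi-linear preferences each of these is obtained from the dual of a transportation problem, and the mechanism runs in polynomial time.

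\appendix

\section{Existence of rental harmony}\label{app-as}

\begin{theorem}\label{thm-as}\cite[Theorem 1]{as}
Consider finitely many agents, and rooms with positive integer capacities that sum to the number of agents. For each agent $i$ and each $p\in\Delta(R)$, let $L_i(p)\subseteq R$ be a non-empty set that contains every $r$ with $p[r]=0$. Assume that $\{p:r\in L_i(p)\}$ is closed for all $i$ and $r$. Then there are $p\in\Delta(R)$ and an assignment $f$ that fills every room exactly, such that $f(i)\in L_i(p)$ for all $i$.
\end{theorem}

\section{Clearing prices cannot be chosen stably}\label{app-lemma}

In the next lemma $Z$ should be thought of as a price, and the sign of $g_i(Z)$ as the choice of agent $i$ between two rooms. The proof replaces one agent by an independent copy. This device comes from the arguments in learning theory that derive generalization from stability \cite{be}.

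\begin{lemma}\label{lem-unstable}
For every $\ell\ge1$ there are a positive integer $K$ and a finite set $G$ of $2$-Lipschitz functions $g:\RR\to[-1,1]$, each equal to $1$ on $(-\infty,-1]$ and to $-1$ on $[K,\infty)$, with the following property. Let $A$ and $E$ be integers. Suppose that a number $Z$ and a set $H\subseteq\{1,\ldots,\ell\}$ are associated with every profile $(g_1,\ldots,g_\ell)\in G^\ell$, so that:
\begin{itemize}
\item[(a)] at every profile, at most $E$ agents are outside $H$;
\item[(b)] at every profile, at least $A$ agents in $H$ have $g_i(Z)\ge0$, and at least $A$ agents in $H$ have $g_i(Z)\le0$;
\item[(c)] if two profiles differ only in $g_i$, and $i\in H$ at both, then their values of $Z$ differ by at most $1$.
\end{itemize}
Then $A\le E$.
\end{lemma}

\begin{proof}
Let $\gamma=1/(8\ell)$. Choose $T$ so large that $\delta=6(1-\gamma^\ell/2)^T$ is smaller than $1/(2\ell)$, and let $K=2^T$. Write the integers $0,\ldots,K-1$ with $T$ binary digits. For a set $J$ of digit positions, let $j_J$ be the integer obtained from $j$ by setting the digits outside $J$ to zero. For $\theta\in\{0,\ldots,K-1\}$ define
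\[
g_{\theta,J}(j)=\sgn(\theta_J-j_J),\qquad j=0,\ldots,K-1.
\]
Let $g_{\theta,J}$ be $1$ at the negative integers and $-1$ at the integers $j\ge K$, and extend it linearly between consecutive integers. Let $G$ be the set of all these functions.

Draw $\theta$ uniformly. Independently of $\theta$, draw sets $J_1,\ldots,J_\ell$ by including each position in each set independently with probability $1-\gamma$. Let $g_i=g_{\theta,J_i}$. We need two estimates.

First, the profile does not locate $\theta$. It is determined by the sets $J_i$ and by the digits of $\theta$ in their union. Given this information, $\theta$ is uniform on $2^U$ integers, where $U$ is the number of positions that belong to no $J_i$. The variable $U$ is binomial with parameters $T$ and $\gamma^\ell$, and at most six integers are at distance less than $3$ from $Z$. Hence
\begin{equation}\label{eq-hidden}
\Pr\big(|Z-\theta|<3\big)\le 6\,\mathbb{E}\big[2^{-U}\big]=\delta.
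\end{equation}

Second, at any fixed point away from $\theta$ an agent is likely to point towards $\theta$. For an integer $j\neq\theta$ in $\{0,\ldots,K-1\}$, we have $g_i(j)=\sgn(\theta-j)$ whenever $J_i$ contains the most significant position in which $j$ and $\theta$ differ. For integers outside this range the equality always holds. If $|z-\theta|\ge3$, the four integers $\lfloor z\rfloor-1,\ldots,\lfloor z\rfloor+2$ lie on the same side of $\theta$ as $z$. So for every fixed $\theta$ and every such $z$,
\begin{equation}\label{eq-points}
\Pr\big(g_i=\sgn(\theta-z)\text{ on all of }[z-1,z+1]\ \big|\ \theta\big)\ge1-4\gamma.
\end{equation}

Call $i$ a \emph{dissenter} if $i\in H$ and $g_i(Z)(\theta-Z)\le0$. By (b) there are always at least $A$ dissenters.

Fix $i$. Replace $J_i$ by an independent copy, and let $Z'$ and $H'$ be associated with the resulting profile. Suppose that $i$ is a dissenter at the original profile, that $i\in H'$, and that $|Z'-\theta|\ge3$. By (c) we have $|Z-Z'|\le1$, so $\theta-Z$ and $\theta-Z'$ have the same non-zero sign. The original function $g_i$ then differs from $\sgn(\theta-Z')$ at the point $Z\in[Z'-1,Z'+1]$. Given $\theta$, the original $g_i$ is independent of $Z'$, so by \eqref{eq-points} this event has probability at most $4\gamma$. The triple $(\theta,Z',H')$ has the same distribution as $(\theta,Z,H)$. Using \eqref{eq-hidden} we obtain
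\[
\Pr(i\text{ is a dissenter})\le\Pr(i\notin H)+\delta+4\gamma .
\]
Summing over $i$ and using (a) gives $A\le E+\ell\delta+4\ell\gamma<E+1$.
\end{proof}

\section{Proof of Proposition~\ref{pro-rooms}}\label{app-rooms}

Let $d=k-1$ and $R=\{0,1,\ldots,d\}$, with $c[0]=d^3$ and $c[r]=d$ for $r\ge1$. For each $r\geq1$ there is a group of $d$ \emph{high} agents and $d^2$ \emph{low} agents. The members of group $r$ value room $0$ at $0$, and every room other than $0$ and $r$ at $-2$. One high member values room $r$ at $\beta$, and the other high members value it at $1$. One low member values it at $\alpha$, and the other low members value it at $0$. Each group is in one of three states:
\[
\begin{array}{c|ccc}
\text{state} & 0 & 1 & 2\\ \hline
(\alpha,\beta) & (0,\,1/d) & (0,\,1) & (1-1/d,\,1)
\end{array}
\]
A profile is thus a point $\omega\in\{0,1,2\}^d$. Suppose that a strategy-proof mechanism leaves at most $E$ agents out of harmony at each of these profiles. Put $q_r=p[r]-p[0]$ and $S=\sum_{r\geq 1} q_r$. Since $p\in P$, we have $p[0]=(1-dS)/n$, where $n=d^3+d^2$.

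Every $q_r$ lies in $[0,1]$. Indeed, if $q_r>1$ then nobody likes room $r$. If the smallest $q_r$ is negative, then all the members of group $r$ like only room $r$. Both cases put at least $d>E$ agents out of harmony. It follows that members of group $r$ can like only rooms $0$ and $r$.

Call $r$ \emph{clean} at $\omega$ if all the members of group $r$ and all the occupants of room $r$ are in harmony. At each profile at most $2E$ indices are not clean. If $r$ is clean, then the high members of the group are in room $r$, the low members are in room $0$, and $\alpha\le q_r\le\beta$.

By strategy-proofness, an agent who gets the same room under two of her reports pays the same under both. Let $\omega_r=1$, and let $\omega^{r,0}$ and $\omega^{r,2}$ be obtained from $\omega$ by changing this state to $0$ and to $2$. Each change alters the report of one agent, so:
\begin{itemize}
\item[(i)] If $r$ is clean at $\omega$ and at $\omega^{r,2}$, then $p[0]$ is the same at both, and so is $S$.
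\item[(ii)] If $r$ is clean at $\omega$ and at $\omega^{r,0}$, then $p[r]=q_r+(1-dS)/n$ is the same at both. Since $0\le S\le d$, this gives $q_r(\omega)\le1/d+d^2/n\le2/d$.
\end{itemize}
Let $X(\omega)$ be the number of indices $r$ that are not clean at $\omega$, or that have $\omega_r=1$ and are not clean at $\omega^{r,0}$. For every other index, $q_r$ is within $2/d$ of $1$ if $\omega_r=2$, and within $2/d$ of $0$ otherwise. Therefore
\begin{equation}\label{eq-track}
\Big|S(\omega)-\big|\{r:\omega_r=2\}\big|\Big|\le2+X(\omega).
\end{equation}

Let $t=\lfloor d/5\rfloor$, so that $t>160E^2$, and let $j=20E$. Choose $\omega(0)$ uniformly among the profiles with $t$ groups in state $2$, $2t$ groups in state $1$, and $d-3t\ge2t$ groups in state $0$. For $s=1,\ldots,j$, obtain $\omega(s)$ from $\omega(s-1)$ by moving a uniformly chosen group from state $1$ to state $2$. Each $\omega(s)$ is uniform among the profiles with its numbers of groups in the three states.

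Given $\omega(s-1)$, the group that moves at step $s$ is uniform among at least $t$ groups. The same is true given $\omega(s)$. By (i), the step changes $S$ with probability at most $4E/t$. Hence
\[
\Pr\big(S(\omega(j))\ne S(\omega(0))\big)\le 80E^2/t<1/2.
\]

Next, move a uniformly chosen group of $\omega(s)$ from state $1$ to state $0$. Given the resulting profile, this group is uniform among more than $2t$ groups, so it fails to be clean there with probability at most $E/t$. At most $2t$ groups of $\omega(s)$ are in state $1$, and so $\mathbb{E}[X(\omega(s))]\le2E+2E=4E$. By Markov's inequality,
\[
\Pr\big(X(\omega(0))+X(\omega(j))\ge16E\big)\le1/2.
\]

With positive probability neither of the last two displayed events occurs. Then \eqref{eq-track}, applied at $\omega(0)$ and at $\omega(j)$, gives $20E=j<4+16E$. This contradicts $E\ge1$. \qed

\end{document}
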